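# A nearly tight lower bound for an infeasible interior point algorithm with a second order corrector step

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Zhang (2011) showed that a wide neighborhood interior point algorithm with a second order corrector step takes $O(r^{3/2}\log\epsilon^{-1})$ iterations from an infeasible starting point when the NT scaling is used. Here $r$ is the rank of the symmetric cone. We show that the exponent $3/2$ cannot be lowered. For any fixed centering and neighborhood parameters and every symmetric cone of sufficiently large even rank, we construct a problem that satisfies all of their assumptions. On this problem the algorithm, taking the largest admissible steps, needs $r^{3/2}/(\log r)^{C}$ iterations to halve the duality gap, where $C$ is an absolute constant. The lower bound holds for the NT, XS and SX methods, and in particular for linear programming.

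**Keywords** Linear programming · Symmetric cone · Infeasible interior point method · Second order corrector · Lower bound

**Mathematics Subject Classification** 90C05 · 90C25 · 90C51 · 90C60

## 1 Introduction

Infeasible interior point methods (IPMs) start from a multiple of the identity and reduce the residuals together with the duality gap. Their known complexity bounds are worse than those of the corresponding feasible methods. For linear programming (LP) with $r$ variables, Zhang (1994) proved the bound $O(r^2\log\epsilon^{-1})$ for a long step infeasible IPM. Rangarajan (2006) extended it to symmetric cone programming (SCP) of rank $r$.

A second order corrector in the manner of Mehrotra (1992) improves these bounds. Zhang and Zhang (1995) obtained $O(r^{3/2}\log\epsilon^{-1})$ for LP. Zhang and Zhang (2011) proved the same bound for SCP with the Nesterov–Todd (NT) scaling, and $O(r^2\log\epsilon^{-1})$ with the XS and SX scalings. From a feasible starting point their NT bound drops to $O(r^{3/4}\log\epsilon^{-1})$.

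Other infeasible algorithms achieve $O(r\log\epsilon^{-1})$; see Mizuno (1994), Roos (2006), Gu et al. (2011) and Yang and Zhang (2017). The self-dual embedding of Ye et al. (1994) gives $O(\sqrt r\log\epsilon^{-1})$ for LP. One may therefore suspect that the exponent $3/2$ is an artifact of the analysis, which charges every iteration with the worst possible step.

The published lower bounds known to us do not decide this question. Todd and Ye (1996) showed that long step methods can need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. (2008) obtained a bound of order $\sqrt r$, up to logarithms, for methods that follow the central path closely. Allamigeon et al. (2018) proved an exponential lower bound, but for a doubly exponential reduction of the gap. Cartis (2009) showed that a Mehrotra type method can fail when the corrector is weighted by the step length rather than by its square.

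In this paper we show that the algorithm of Zhang and Zhang (2011), with fixed parameters and the largest admissible steps, can need $r^{3/2}/(\log r)^C$ iterations to halve the gap from its prescribed starting point. At fixed accuracy their NT bound is thus sharp up to logarithmic factors, and the loss caused by an infeasible start is real. The difficulty is to make steps of length about $r^{-3/2}$ persist. In our example each long run of such steps ends with one longer step. The corrector term of that step changes the complementarity products so that the next run can begin.

The construction uses three known devices. Constraints are repeated, as in Deza et al. (2008). The problem has the skew-symmetric form of Goldman and Tucker (1956). A one-way coupling is formed from a skew coupling and a resistor, as in network theory (cf. Tellegen 1948).

Section 2 collects the facts on Euclidean Jordan algebras that we need. Section 3 states the algorithm and constructs the example, and Sect. 4 analyses the iterates. Section 5 contains final remarks.

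## 2 Euclidean Jordan algebras

We refer to Faraut and Korányi (1994) for the following facts. Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $\mathbf e$, cone of squares $\mathcal K$ and inner product $\langle \mathbf x,\mathbf s\rangle=\mathrm{tr}(\mathbf x\circ \mathbf s)$. Every $\mathbf x\in V$ is a linear combination of the $r$ idempotents of some Jordan frame, and the coefficients are its eigenvalues. Their Euclidean norm is $\|\mathbf x\|_F$, and their largest absolute value is $\|\mathbf x\|_2$. The quadratic representation of $\mathbf x$ is denoted by $Q_{\mathbf x}$.

The span of a fixed Jordan frame is a subalgebra, isomorphic to $\mathbb R^r$ with the componentwise product. It meets $\mathcal K$ in the nonnegative orthant and is closed under inverses and square roots. We identify it with $\mathbb R^r$. In this way the data of an LP with $r$ variables define a problem over $\mathcal K$.

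## 3 Algorithm and example

### 3.1 Problem background

Consider the pair
$$\min\{\langle \mathbf c,\mathbf x\rangle:\mathbf A\mathbf x=\mathbf b,\ \mathbf x\in\mathcal K\},\qquad \max\{\mathbf b^T\mathbf y:\mathbf A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\in\mathcal K\}.$$
Fix $\sigma,\gamma\in(0,1)$ and put $\mu=\langle \mathbf x,\mathbf s\rangle/r$. The wide neighborhood consists of the interior points with $\lambda_{\min}(Q_{\mathbf x^{1/2}}\mathbf s)\ge(1-\gamma)\mu$.

An iteration of the algorithm of Zhang and Zhang (2011) proceeds as follows. Tildes denote scaling of primal quantities by $Q_{\mathbf p}$ and of dual quantities by $Q_{\mathbf p^{-1}}$. The XS method takes $\mathbf p=\mathbf s^{1/2}$, the SX method takes $\mathbf p=\mathbf x^{-1/2}$, and the NT method takes the interior point $\mathbf p$ for which $\tilde{\mathbf x}=\tilde{\mathbf s}$.

**Step 1:** Solve $\mathbf A\Delta \mathbf x^a=\mathbf b-\mathbf A\mathbf x$, $\ \mathbf A^T\Delta \mathbf y^a+\Delta \mathbf s^a=\mathbf c-\mathbf s-\mathbf A^T\mathbf y$ and
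$$\Delta\tilde{\mathbf x}^a\circ\tilde{\mathbf s}+\tilde{\mathbf x}\circ\Delta\tilde{\mathbf s}^a=\sigma\mu\mathbf e-\tilde{\mathbf x}\circ\tilde{\mathbf s}.$$

**Step 2:** Solve the same system with right-hand sides $0$, $0$ and $-\Delta\tilde{\mathbf x}^a\circ\Delta\tilde{\mathbf s}^a$ for the corrector $(\Delta \mathbf x^c,\Delta \mathbf s^c,\Delta \mathbf y^c)$.

**Step 3:** Put $\mathbf x(\alpha)=\mathbf x+\alpha\Delta \mathbf x^a+\alpha^2\Delta \mathbf x^c$, and likewise for $\mathbf s$ and $\mathbf y$. Let $\alpha_1\le 1$ be the largest step up to which this arc stays in the neighborhood. Let $\alpha_2$ be the largest step with $\mu(\alpha)\ge(1-\alpha)\phi\mu_0$, where initially $\phi=1$.

**Step 4:** Take the step $\alpha\le\min(\alpha_1,\alpha_2)$ that minimizes $\mu(\alpha)$, and replace $\phi$ by $(1-\alpha)\phi$.

Their analysis makes the following assumption.

**(A)** The matrix $\mathbf A$ has full row rank, and both problems are strictly feasible. The starting point is $\mathbf x_0=\mathbf s_0=\rho_0\mathbf e$ with $\rho_0>\max(\|\mathbf u_0\|_2,\|\mathbf v_0\|_2)$, where $\mathbf u_0$ and $\mathbf v_0$ are the points $\mathbf x$ and $\mathbf s$ of least norm $\|\cdot\|_F$ satisfying the equality constraints. Some optimal pair has $\|\mathbf x_*\|_2,\|\mathbf s_*\|_2\le\Phi\rho_0$ for a constant $\Phi$.

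Under (A), the NT method reaches $\mu\le\epsilon\mu_0$ in $O(r^{3/2}\log\epsilon^{-1})$ iterations (Zhang and Zhang 2011, Corollary 1).

We describe our example by a system
$$g=Mz+q(\phi),\tag{1}$$
where $q$ is affine in $\phi$. Each index $\iota$ has a *force* $z_\iota$, a *gap* $g_\iota$, a *weight* $w_\iota=z_\iota g_\iota$ and a positive integer *multiplicity* $m_\iota$. We require that $M$ be *skew*, meaning $\sum m_\iota z_\iota(Mz)_\iota=0$ for all $z$. We also require a positive solution $(z^0,g^0)$ of (1) at $\phi=1$ with all weights equal to one.

Put $n=\sum m_\iota$, $Z^0=\mathrm{diag}(z^0)$, $\bar M=Z^0MZ^0$ and $\bar q=Z^0q(0)$. Repeat each index $\iota$ exactly $m_\iota$ times, and divide the corresponding columns of $\bar M$ by $m_\iota$. This turns $\bar M$ into a skew-symmetric matrix of order $n$, with the same action on vectors whose copies agree. Consider the LP with $r=2n$ variables
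$$\min\{\bar q^T\bar z:\ \bar g-\bar M\bar z=\bar q,\ \ (\bar z,\bar g)\ge0\}.\tag{2}$$

**Lemma 1** *Regard (2) as a problem over any symmetric cone of rank $2n$, and start the NT, XS or SX method at $\mathbf x_0=\mathbf s_0=\mathbf e$. With repeated indices, the iterates are $\mathbf x=(z/z^0,g/g^0)$ and $\mathbf s=(g/g^0,z/z^0)$, where $(z,g,\phi)$ satisfies (1). The directions are given by*
$$\begin{aligned}\Delta g^a&=M\Delta z^a-\phi\,dq/d\phi,& z\Delta g^a+g\Delta z^a&=\sigma\mu-w,\\ \Delta g^c&=M\Delta z^c,& z\Delta g^c+g\Delta z^c&=-\Delta z^a\Delta g^a .\end{aligned}\tag{3}$$
*Moreover $\mu=\sum m_\iota w_\iota/n$, and the neighborhood condition reads $w_\iota\ge(1-\gamma)\mu$ for all $\iota$.*

*Proof* The systems (3) are uniquely solvable because $M$ is skew. The dual constraints of (2) are its primal constraints with the two blocks exchanged. If $\mathbf x$ and $\mathbf s$ lie in $\mathbb R^r$, then so does $\mathbf p$, and the scaling cancels in all products. Hence (3) yields solutions of the systems in Steps 1 and 2. These systems have unique solutions for the three scalings (Schmieta and Alizadeh 2003). The claim follows by induction. □

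### 3.2 The example

We begin with an informal description. A multiple $\theta$ of $1-\phi$, suitably shifted, serves as time.

A *trigger* is a pair $(x,s)$ whose difference $y=s-x$ is driven quickly towards zero. While $y>0$, the third order error in its weight is negative, so a trigger on the boundary of the neighborhood permits only very short steps. At $y=0$ this error vanishes and the fourth order error is positive. The algorithm then takes a longer step, which makes $x$ and $s$ both large and brings the next trigger to the boundary.

Each trigger reads the time from two *probes*, whose gaps must be small when its turn comes. The probes are mounted on a V-shaped *rail*, which a *press* holds down. Each trigger that has become large moves the bottom of the V one place forward, and a *resistor* prevents it from acting back on its own probes. Some additional triggers, the first of which read a separate *clock*, keep the steps short while the press lowers the rail from its starting position.

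Let $N$ be a large integer and $C_0$ a large absolute integer constant. Put
$$\Lambda=\lceil\log N\rceil,\quad L=\Lambda^{C_0},\quad L_0=L/\Lambda,\quad U=L^{10},\quad W=U^5,\quad m=U^2L^6,$$
$$T=W^2N,\quad R=W^5T,\quad Y=\Lambda W^2R,\quad m_{\rm p}=\Lambda^2W^2mLY,\quad \pi_0=50/(\gamma U^2).$$

Asymptotic notation refers to $N\to\infty$ with $\sigma,\gamma$ fixed. It is uniform in all indices and iterates. We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|=O(\Lambda^cB)$ with an absolute exponent $c$ independent of $C_0$. Only finitely many such exponents occur, and we choose $C_0$ so that $\Lambda^c=o(L^{1/100})$ for each of them.

Define
$$h_j=\max\{1,\exp(-j/L)\},\qquad t_j=j\ \ (j\ge0),\qquad t_j=L-Lh_j\ \ (j<0).$$
Let $J$ be the least integer with $Lh_{-J}\ge N$. Then $J\lesssim L$ and $t_{-J}=-(1+o(1))N$. Put
$$\theta=t_{-J}+T(1-\phi),\qquad \psi=\phi+W^{-5}(1-\phi).$$
The indices are listed below. The last three rows form *unit $j$*, for $-J<j\le N$.

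| Index | Force | Gap | Multiplicity |
|---|---|---|---|
| press | $z_{\rm p}$ | $g_{\rm p}$ | $m_{\rm p}$ |
| clock | $z_{\rm cl}$ | $g_{\rm cl}$ | any integer $m_{\rm cl}\in[m_{\rm p},2m_{\rm p}]$ |
| rail, $0\le i\le R$ | $z^a_i$ | $a_i$ | $mL$ |
| two probes | $z_j^b,\ z_j^c$ | $b_j,\ c_j$ | $m$ each |
| trigger | $x_j$ | $s_j$ | $1$ |
| resistor | $z_j^r$ | $g_j^r$ | $W^2$ |

Unit $j$ is *early* if $j\le L-J$. Otherwise it is *attached* to the rail index $j^+=\max(j,0)$. Put
$$K_{ij}=\min\{1,\max\{0,1-(i-j)/L_0\}\}.$$
Let $p_j=5$ for $j\le0$, $\ p_j=\pi_0x_j$ for $1\le j\le N$, and $p_j=0$ for $j>N$. Define the loads
$$F_i=mLz_i^a+m\sum_{j\text{ attached to }i}(z_j^b+z_j^c),\qquad F=\sum_iF_i,\qquad F_{\rm cl}=m\sum_{j\text{ early}}z_j^c .$$
Let $\tau_j=\pi_0\sum_iK_{ij}F_i$ for $j\ge1$, and $\tau_j=0$ for $j\le0$. With $G_j=4UL^2h_j$, put
$$\begin{gathered}\eta_j=G_j(z_j^b-z_j^c),\qquad v_j=x_j+\eta_j/2,\qquad \zeta_j=W(\phi-z_j^r)-v_j,\\ \xi_j=\frac{G_j}{4m}(\eta_j+2\zeta_j),\qquad y_j=\frac{\psi U}{\Lambda}+\eta_j+\zeta_j-\tau_j,\end{gathered}\tag{4}$$
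and
$$(B_j,d_j)=\begin{cases}\big(a_{j^+}+2Lh_j,\ \ t_j-\theta\big),& j\text{ attached},\\[2pt] \big(2\psi Lh_j,\ \ \psi(t_j-t_{-J})+\frac{T}{1+\sigma}(\phi-z_{\rm cl})\big),& j\text{ early}.\end{cases}$$
The system (1) is
$$\begin{aligned}
a_i&=\psi(3R+2i)+Y(\phi-z_{\rm p})+\textstyle\sum_jK_{ij}p_j,\\
b_j&=B_j+\xi_j,\qquad c_j=B_j+d_j-\xi_j,\\
s_j&=x_j+y_j,\qquad g_j^r=\psi+v_j/W,\\
g_{\rm p}&=\psi+\frac{Y}{m_{\rm p}}(F-\phi F^0),\qquad g_{\rm cl}=\psi+\frac{T(F_{\rm cl}-\phi F_{\rm cl}^0)}{(1+\sigma)m_{\rm cl}} .
\end{aligned}\tag{5}$$

**Lemma 2** *The matrix $M$ of (5) is skew. There are constants $F^0=\Theta(mL)$ and $F^0_{\rm cl}=O(mL/N)$ for which (5) has a positive solution at $\phi=1$ with all weights one and with $\eta_j,y_j=O(UL)$. The resulting problem (2) satisfies (A) with $\rho_0=\Phi=1$.*

*Proof* Drop all terms that do not involve $z$, and form $\sum m_\iota z_\iota g_\iota$. The terms containing $z_{\rm p}$ cancel, as do those containing $z_{\rm cl}$ and those containing $K_{ij}$. What remains from unit $j$ is
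$$\tfrac14\eta_j(\eta_j+2\zeta_j)+x_j(x_j+\eta_j+\zeta_j)-(\zeta_j+v_j)v_j=0 .$$

*The starting point.* Set $\phi=z_{\rm p}=z_{\rm cl}=1$, and take $(x,\eta)$ in the box $0\le x_j\le UL^2$, $|\eta_j|\le UL^2$. Compute $v_j,g_j^r,\zeta_j,\xi_j,a_i,b_j,c_j,\tau_j$ in this order, taking each resistor, rail and probe force to be the reciprocal of its gap. Then
$$\zeta_j=O(1),\quad \xi_j=O(h_j/L^2),\quad a_i=\Theta(R),\quad c_j>b_j\ge Lh_j,\quad \tau_j=O(L^7N/R).$$
Let $\eta_j'=G_j(1/b_j-1/c_j)\in(0,4UL]$. Let $x_j'\le1$ be the positive root of $x(x+U/\Lambda+\eta_j'+\zeta_j-\tau_j)=1$. The map $(x,\eta)\mapsto(x',\eta')$ has a fixed point by Brouwer's theorem. Taking its loads as $F^0$ and $F^0_{\rm cl}$ gives the required solution, and $s_j^0\ge U/(2\Lambda)$.

*The optimal pair.* Putting $z=0$ and $\phi=0$ in (5) gives $q(0)$. Its rail and attached probe entries lie in $[2T,7T]$, whereas the initial gaps are $\Theta(R)$. Its other entries are also $\Theta(W^{-5})$ times the initial gaps. Hence $0<\bar q=O(W^{-5})$ entrywise. It follows that (2) and its dual are strictly feasible, and that $\mathbf x_*=(0,\bar q)$, $\mathbf s_*=(\bar q,0)$ is an optimal pair. The constraint matrix clearly has full row rank.

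*The least norm points.* The point $\mathbf u_0=(\bar z,\bar g)$ satisfies $\bar z=\bar M\bar g$, so $\bar g\pm\bar z=(I\mp\bar M)^{-1}\bar q$. The point $\mathbf v_0$ is obtained by exchanging the blocks. Write $\bar M=M_1+M_2$, where $M_2$ collects the terms containing $K_{ij}$. Both parts are skew, and the bounds above give $\|M_1\|_\infty\le W^3$ and $\|M_2\|_\infty=O(N/R)=O(W^{-7})$.

Suppose $(I\pm M_1)u=u'$ with $\|u'\|_\infty\le1$. Skewness gives $\sum m_\iota u_\iota^2\le n$. The press and the clock have multiplicity at least $n/4$, so their entries of $u$ are at most $2$ in absolute value. Move these two columns to the right-hand side. The other equations split into one block for each rail index and each unit. Each block is the identity plus a skew matrix, with multiplicities between $1$ and $W^2$. The same inequality within a block gives $\|u\|_\infty=O(W^4)$.

A Neumann series now gives $\|(I\pm\bar M)^{-1}\|_\infty=O(W^4)$. Therefore $\|\mathbf u_0\|_2=\|\mathbf v_0\|_2=O(1/W)<1$. □

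## 4 Analysis

We describe a class of iterates, estimate the directions at such iterates, and then show that the algorithm stays in this class. Write $w_j=x_js_j$ for the weight of trigger $j$. Write $w_j^b,w_j^c$ for the weights of its probes, and put $\omega_j=w_j^b/w_j^c$.

Let $-J<k\le N/4$ and $h=h_k$. An iterate is *$k$-regular* if the following conditions hold.

- **(R1)** $|\theta-t_k|\le L^{1/4}h$, and $|\eta_j|,|y_j|\le UL^2$ for all $j$.
- **(R2)** Rail and probe weights are within $L^{-0.9}$ of $1$. Resistor weights are within $1/W$ of $1$. The press and clock weights are within $W^{-3}$ of $\sigma+(1-\sigma)\phi$.
- **(R3)** $|\omega_{j+1}-\omega_j|\le L^{-1.9}$ for $j\ge k$.
- **(R4)** $1-\gamma/2\le w_j\le2$ for $j>k$, and $\gamma U^2/11\le\sqrt{w_j}\le U^2/\sqrt{1-\gamma}$ for $j<k$.
- **(R5)** $w_k=(1-\gamma)\mu$ and $-1\le y_k\le2U$.

The starting point satisfies (R1)–(R4) with $k=-J$, and we call it $(-J)$-regular. There is no unit $-J$, and we put $y_{-J}=0$.

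Unit $j$ is *near* if $k\le j\le k+L^{1/3}$, and *far* if $j>k+L^{1/3}$. Put $i_*=\max(k,1)$, $f=\min_ia_i$ and
$$\nu_j=\frac1{Lh_j+|t_j-\theta|},\qquad E_j=U+|\eta_j|+\frac{G_j|c_j-b_j|}{c_j^2}.$$
For rail indices $i>N$ put $\nu_i=\nu_N$. Since $Lh_j=L+\max(0,-t_j)$, condition (R1) gives
$$\begin{gathered}\nu_j=\Omega(1/N),\qquad \nu_j=O(1/(Lh)),\\ 1/\nu_j=\Theta(Lh+|j-i_*|)\ \ (0\le j\le N),\qquad 1/\nu_j=\Theta(Lh_j+1/\nu_0)\ \ (j<0).\end{gathered}\tag{6}$$
If $\theta<-N/2$, then $Lh$ and all $1/\nu_j$ are $\Theta(N)$.

**Lemma 3** *At a $k$-regular iterate the following statements hold.*

(1) *$\mu=1+O(W^{-2})$ and $c_j-b_j=t_j-\theta+O(h_j/L^2)$.*

(2) *$\min(b_j,c_j)=\Omega(B_j)$, $\ B_j\ge Lh_j$ and $c_j=\Omega(1/\nu_j)$.*

(3) *$L\lesssim f=O(R)$ and $f+|i-i_*|\lesssim a_i\lesssim f+|i-i_*|$. If $\theta\ge-N/2$, then $f\le L_0$.*

(4) *$\eta_j,y_j=O(UL)$ and $\theta-t_k=O(L^{0.1}h)$.*

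(5) *For near units, $c_j=(2+o(1))Lh$, $\ E_j=O(UL^{1/3})$ and $y_j=y_k+(1+o(1))(j-k)U$.*

(6) *For far units, $c_j-b_j\ge(t_j-t_k)/2$ and $E_j\lesssim y_j$.*

*Proof* We have $1-\phi=O(W^{-2})$. The indices other than the press and the clock have total multiplicity and total weight $O(mLR)=O(nW^{-4})$. This gives the estimate of $\mu$.

From $x_j(x_j+y_j)=w_j$ we get $|x_j-\sqrt{w_j}|\le|y_j|$. Hence $v_j=O(U^2)$, and
$$4\le p_j=O(1)\ \ (j<i_*),\qquad p_j=o(1)\ \ (j\ge i_*).$$
By (R2), $z_j^r=1-v_j/W+O(1/W)$. Thus $\zeta_j=O(1)$ and $\xi_j=O(h_j/L^2)$.

*Early units.* Here $N/\exp(1)\le Lh_j\le2N$. Since $F_{\rm cl}\ge0$, we have $g_{\rm cl}\ge\psi-W^{-3}$. By (R2),
$$z_{\rm cl}-\phi\le(1+\sigma)(1-\phi)+O(W^{-3}).$$
Thus $d_j\ge t_j-\theta-O(N/W)$, and $c_j\ge Lh_j-\theta-o(N)\ge N/10$. It follows that $F_{\rm cl}=O(mL/N)$ and $g_{\rm cl}=\psi+O(W^{-3})$. The displayed inequality is therefore an equality, and $d_j=t_j-\theta+O(N/W)$. This completes (1), and proves (2) for early units.

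*The rail.* We have
$$a_{i+1}-a_i=2\psi-\frac1{L_0}\sum_{i-L_0<j\le i}p_j.\tag{7}$$
These slopes are bounded. They are at most $-2$ for $i<i_*$ and at least $1$ for $i\ge i_*+L_0$. Therefore
$$f+\max(0,|i-i_*|-L_0)\le a_i\le f+O(L_0+|i-i_*|),\qquad a_i\ge2(i_*-i).\tag{8}$$
Since $\theta\le i_*+L^{1/4}$, attached units satisfy $b_j,c_j\ge(a_{j^+}+Lh_j)/2$ and $|t_j-\theta|=O(c_j)$. This proves (2), and also gives $\sum_j(1/b_j+1/c_j)\lesssim1$. With $H=\sum_i1/a_i$ we obtain $F=(1+o(1))mLH+\tilde O(m)$.

*The press.* Suppose $f/R$ exceeds a sufficiently large constant. Then $F<\phi F^0$, so $g_{\rm p}<1$ and $z_{\rm p}\ge\phi-W^{-3}$. But then $a_0\le5R$, a contradiction.

Hence $f=O(R)$, and the equation for $a_0$ gives $z_{\rm p}=\phi+O(R/Y)=\phi+o(W^{-2})$. By (R2), $g_{\rm p}-\psi=(1+\sigma)(1-\phi)+o(W^{-2})$. The equation for $g_{\rm p}$ now yields
$$H=\Lambda^2\big((1+\sigma)(\theta-t_{-J})/N+o(1)\big).\tag{9}$$

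If $f>L_0$, then $H=O(\Lambda)$ by (8). By (9) this is impossible when $\theta\ge-N/2$.

Suppose $f\le L_0$. The minimum $f$ is attained at an interior index $i_0$, and consecutive slopes in (7) differ by $O(1/L_0)$. So $a_i\le f+O((i-i_0)^2/L_0)$, and $H=\Omega(\sqrt{L_0/f})$. By (9), $L\lesssim f$. Together with (8) this proves (3).

By (2), $\eta_j=O(UL)$. Also $\tau_j\le\pi_0F\lesssim L^7$. Hence
$$y_j=\eta_j+(1+o(1))U/\Lambda,\tag{10}$$
which gives the first part of (4). For the remaining claims write
$$\eta_j=\frac{G_jw_j^c}{b_j}\,\chi_j,\qquad \chi_j=\omega_j-1+\frac{c_j-b_j}{c_j},$$
and note that $|\omega_j-1|\le3L^{-0.9}$.

*Near units.* If a near unit is attached, then $\theta\ge-N/2$, and so $a_{j^+}=O(L_0)$. Thus all near units have $b_j,c_j=(2+o(1))Lh$ and $\eta_j=(2+o(1))UL\chi_j$. If $k=-J$, then $\omega_j=1$ and $\theta=t_k$, and (4) and (5) follow at once.

Otherwise (R5) and (10) give $\chi_k=O(1/L)$. Hence $c_k-b_k=O(L^{0.1}h)$, which completes (4). From (5) and (7) we have $c_j-c_k=O((j-k)h)$. Together with (R3) and statement (1) this gives
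$$\chi_j-\chi_k=(1+o(1))\frac{j-k}{2L},$$
and statement (5) follows.

*Far units.* By statement (1) and (R1), $c_j-b_j\ge(t_j-t_k)/2\ge L^{1/3}h_j/2$. If $(c_j-b_j)/c_j\ge6L^{-0.9}$, then $\eta_j=\Omega(G_j(c_j-b_j)/c_j^2)$. Otherwise $b_j,c_j=\Omega(L^{0.9+1/3}h_j)$, and so $E_j-U=O(UL^{-2/15})$. In both cases (10) gives $E_j\lesssim y_j$. □

We measure a step by the increase $\ell=\alpha T\phi$ of $\theta$, and put $\lambda=\ell/h$. The arc is written $z(\ell)=z+\ell\dot z+\ell^2\ddot z$, and likewise for every affine function of $(z,\phi)$. In particular $\dot\phi=-1/T$ and $\ddot\phi=0$.

Let $\delta$ stand for either one dot (the predictor) or two dots (the corrector). The *relative change* of index $\iota$ is $|\delta z_\iota|/z_\iota+|\delta g_\iota|/g_\iota$. By (3),
$$\rho_\iota:=\frac{\delta z_\iota}{z_\iota}+\frac{\delta g_\iota}{g_\iota}=\begin{cases}(\sigma\mu/w_\iota-1)/(T\phi)=O(1/T)&\text{for the predictor},\\ -\dot z_\iota\dot g_\iota/w_\iota&\text{for the corrector}.\end{cases}$$
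For a trigger, with $D_j=x_j+s_j=(y_j^2+4w_j)^{1/2}$, this gives
$$\frac{\delta x_j}{x_j}=\frac{s_j\rho_j-\delta y_j}{D_j},\qquad \frac{\delta s_j}{s_j}=\frac{x_j\rho_j+\delta y_j}{D_j}.\tag{11}$$

**Lemma 4** *Consider a $k$-regular iterate. Let $\Xi=1/(Lh)$ for the corrector when $k\le0$, and $\Xi=1$ in all other cases. Let $X_k=U^2/h^2$ for the corrector, and $X_j=0$ in all other cases. Then:*

(1) *The relative change is $\tilde O(\Xi\nu_j)$ for rail index $j$ and for the probes of unit $j$. It is $\tilde O(\Xi/T)$ for the press and the clock.*

(2) *$\delta\eta_j,\delta y_j\lesssim\Xi UL\nu_j$ and $\delta x_j,\delta s_j\lesssim\Xi UL\nu_j+X_j$. The relative change of resistor $j$ is $\tilde O((\Xi UL\nu_j+X_j)/W)$.*

(3) *$\delta y_j-\delta\eta_j\lesssim\Xi L^7\nu_j$, $\ \delta\xi_j\lesssim\Xi L^{-3}h_j\nu_j$, $\ \delta B_j\lesssim\Xi B_j\nu_j$, $\ \delta d_j\lesssim\Xi$, and $\dot d_j=-1+o(1)$.*

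*Proof* We first assume the following bounds, which are verified at the end:
$$\begin{aligned}&\rho\lesssim\Xi/T\ \ \text{(press, clock)},&&\rho\lesssim\Xi\nu_j\ \ \text{(rail, probes)},\\ &W\rho\lesssim\Xi\nu_j\ \ \text{(resistors)},&&w_j\rho_j/D_j\lesssim\Xi U\nu_j+X_j\ \ \text{(triggers)}.\end{aligned}\tag{12}$$
Note that $|\delta\phi|,|\delta\psi|\le\Xi/T$. Define
$$P=\max_j\frac{|\delta\eta_j|+|\delta y_j|}{UL\nu_j},\qquad S=\max_i\frac{|\delta a_i|}{a_i\nu_i}+\max_j|\delta d_j|,\qquad Q=\Xi+S+P/L.$$
We will show that $P\lesssim Q$ and $S\lesssim\Xi+Q/L$.

*Units.* By (11), $\delta x_j\lesssim(\Xi+P)UL\nu_j+X_j$. The resistor equations give
$$\delta\zeta_j=(z_j^r/g_j^r-1)\,\delta v_j+\tilde O(\Xi\nu_j).$$
Here $z_j^r/g_j^r-1=O(U^{-3})$ and $U^{-3}X_k\lesssim\Xi\nu_k$. Hence
$$\delta\zeta_j\lesssim(\Xi+P)\nu_j,\qquad \delta\xi_j\lesssim(\Xi+P)L^{-3}h_j\nu_j.$$

Next, $\delta B_j\lesssim QB_j\nu_j$. This is immediate except for attached units with $j<0$. For those, by (6), it suffices to check that $a_0\nu_0Lh_j\lesssim a_0+Lh_j$. If $\theta<-N/2$, then $\nu_0Lh_j=O(1)$. Otherwise $a_0\nu_0\lesssim1$ by Lemma 3(3).

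By Lemma 3(2), the probes of unit $j$ therefore have relative change $\tilde O(Q\nu_j)$. Only $\tilde O(L)$ units are attached to any one rail index. Consequently
$$\delta\eta_j\lesssim QUL\nu_j,\qquad \delta F_i\lesssim mLQ\nu_i/a_i,\qquad \delta F_{\rm cl}\lesssim mLQ/N^2.\tag{13}$$

*Clock and press.* By (13), $\delta g_{\rm cl}=\delta\psi+\tilde O(Q/(TR))$. Thus $\delta d_j\lesssim\Xi+Q/R$ for all $j$.

For the press, $\delta a_R=5R\,\delta\psi+Y(\delta\phi-\delta z_{\rm p})$. Eliminating $\delta z_{\rm p}$ and $\delta g_{\rm p}$ gives
$$\delta F=\kappa_{\rm p}\,\delta a_R+\tilde O(\Xi mL/N),\qquad \kappa_{\rm p}=\frac{m_{\rm p}g_{\rm p}}{z_{\rm p}Y^2}=\Theta(\Lambda mL/R).\tag{14}$$
Since $a_R\nu_R=O(R/N)$, it follows that $\delta F\lesssim mLQ/N$.

For $1\le j\le i_*$, only indices $i<j+L_0$ contribute to $\tau_j$. For $j>i_*$, write $\tau_j=\pi_0F-\pi_0\sum_{i>j}(1-K_{ij})F_i$. In both cases the indices in the sum have $\nu_i=O(\nu_j)$. By (13) and $H\lesssim1$, we get $\delta\tau_j\lesssim QL^7\nu_j$. Therefore $\delta y_j-\delta\eta_j\lesssim QL^7\nu_j$, and $P\lesssim Q$.

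*Rail.* Put
$$\Gamma_i=\delta a_i-\delta a_{i_*}=2(i-i_*)\,\delta\psi+\pi_0\sum_{j=1}^N(K_{ij}-K_{i_*j})\,\delta x_j.$$
Only terms with $|j-i_*|\le d:=L_0+|i-i_*|$ are nonzero. By (6) and Lemma 3(3), the sum of their $\nu_j$ is $\tilde O(d/(Lh+d))=\tilde O(a_i\nu_i)$. The term $X_k$ enters only if $k\ge1$. In that case $\pi_0X_k=O(1)$, $\Xi=1$ and $1\lesssim a_i\nu_i$. As $\pi_0UL=O(L^{-9})$, we obtain
$$\Gamma_i\lesssim(\Xi+Q/L)\,a_i\nu_i.$$

On the other hand, the definition of $F$ gives
$$\delta F=-mL\sum_i\frac{z^a_i}{a_i}\,\delta a_i+\tilde O\Big(\frac{mL\,\Xi+mQ}{Lh}\Big).$$
Substitute $\delta a_i=\delta a_{i_*}+\Gamma_i$ here and in (14). The result is
$$\Big(\frac{\kappa_{\rm p}}{mL}+\sum_i\frac{z_i^a}{a_i}\Big)\delta a_{i_*}\lesssim\frac{\Xi+Q/L}{Lh}.$$
By Lemma 3(3), $1/f\lesssim\sum_iz_i^a/a_i$. Also $f/(Lh)\lesssim a_i\nu_i$ for all $i$. Indeed, either $\theta<-N/2$ and $\nu_i=\Theta(1/(Lh))$, or $f\le Lh$ and (6) applies. Hence $S\lesssim\Xi+Q/L$.

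By the choice of $C_0$, these inequalities imply $P,Q,S\lesssim\Xi$. The stated bounds follow; for the press use the formula for $\delta a_R$. For the predictor we have $\dot z_{\rm cl}=(\sigma+o(1))/T$, and so $\dot d_j=-1+o(1)$.

*Verification of (12).* For the predictor, (12) holds because $\rho=O(1/T)=O(\nu_j/W^2)$ and $w_j/D_j=O(U^2)$. The lemma is therefore proved for the predictor.

For the corrector, the first three bounds in (12) follow by multiplying the predictor bounds and using $\nu_j=O(1/(Lh))$. For a trigger, $w_j|\rho_j|/D_j=|\dot x_j\dot s_j|/D_j$. There are three cases.

- If $j=k$, this is $\tilde O(U^2/h^2)$.
- If $j<k$, then $D_j=\Theta(U^2)$, and it is $\tilde O(L^2\nu_j^2)$.
- If $j>k$, then $U\lesssim D_j$ and $x_j\lesssim1/U$ by Lemma 3. So (11) gives $\dot x_j\lesssim L\nu_j/U$, and it is again $\tilde O(L^2\nu_j^2)$.

Since $L^2\nu_j^2\lesssim\Xi U\nu_j$, this proves (12). □

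Along the arc we have
$$w_\iota(\ell)=(1-\alpha)w_\iota+\alpha\sigma\mu+w_\iota\mathcal E_\iota,\qquad w_\iota\mathcal E_\iota=\ell^3(\dot z_\iota\ddot g_\iota+\ddot z_\iota\dot g_\iota)+\ell^4\ddot z_\iota\ddot g_\iota.\tag{15}$$
The next lemma estimates the relative errors $\mathcal E_\iota$.

**Lemma 5** *At a $k$-regular iterate the following statements hold for $0\le\lambda\le1$.*

(1) *For a near trigger put $u_j=U/(hD_j)$ and $\beta_j=y_j/D_j$. Then $y_j(\ell)=y_j-(1+o(1))\lambda U$ and*
$$\mathcal E=-(\beta_j+o(1))(u_j\ell)^3+\Big(\frac{1-\beta_j^2}{4}+o(1)\Big)(u_j\ell)^4,$$
*where the two coefficients do not depend on $\ell$.*

(2) *For a far trigger, $\mathcal E\lesssim\lambda^3h^2/(t_j-t_k)^2$.*

(3) *For the rail, the probes and the triggers $j<k$, $\ \mathcal E\lesssim\lambda^3(h\nu_j)^2$. For resistors, $\mathcal E\lesssim\lambda^3(h\nu_j)^2/W$. For the press and the clock, $\mathcal E\lesssim\alpha W^{-2}$.*

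(4) *For $j\ge k$, the errors of corresponding probes in units $j$ and $j+1$ differ by $\tilde O(\alpha+\lambda^3(h\nu_j)^2/L)$.*

(5) *$\mu(\ell)=(1-\alpha+\alpha\sigma)\mu+\ell^3\mathcal T$, where $\mathcal T=o(1/(Th^2))$ does not depend on $\ell$.*

*Proof* Differentiating $\eta_j$, and omitting the subscript $j$, gives
$$\delta\eta=\frac{Gz^c}{c}\delta d-\frac{\delta B}{b}\Big(\eta+Gz^c\frac{c-b}{c}\Big)-G\Big(\frac{z^b}{b}+\frac{z^c}{c}\Big)\delta\xi+G(z^b\rho^b-z^c\rho^c).$$
Here $Gz^b,Gz^c=O(UL)$. The values $\rho^b,\rho^c$ are $O(1/T)$ for the predictor and $\tilde O(\nu_j^2)$ for the corrector.

Let $j\ge k$. Then $\ddot d_j=0$ unless unit $j$ is early. In that case $k\le0$, $\ \ddot d_j\lesssim1/(Lh)$ and $Gz^c/c=O(UL\nu_j)$. Lemma 4 and $\Xi\le1/h$ therefore give
$$\dot y_j=-(1+o(1))\frac{G_j}{c_j^2}+\tilde O(E_j\nu_j),\qquad \ddot y_j\lesssim\frac{E_j\nu_j}{h}\qquad(j\ge k).\tag{16}$$

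For a near unit, (16) gives $\dot y_j=-(1+o(1))U/h$ and $\ddot y_j\lesssim UL^{-2/3}/h^2$. As $D_j=O(UL^{1/3})$, we have $1/T=o(u_j)$ and $\ddot y_j/D_j=o(u_j^2)$. By (11),
$$\frac{\dot x_j}{x_j}=(1+o(1))u_j,\qquad \frac{\dot s_j}{s_j}=-(1+o(1))u_j,$$
$$\frac{\ddot x_j}{x_j}=\Big(\frac{s_j}{D_j}+o(1)\Big)u_j^2,\qquad \frac{\ddot s_j}{s_j}=\Big(\frac{x_j}{D_j}+o(1)\Big)u_j^2 .$$
Substituting into (15) proves (1).

For a far unit, (16) and Lemma 3(6) show that $\dot y_j/D_j$ and $h\ddot y_j/D_j$ are both $\tilde O(1/(t_j-t_k))$. Then (2) follows from (11). Statement (3) follows from Lemma 4, using $X_j\lesssim U^2L\nu_j/h$, the inequality $U^4L^2\le W$, and $x_j,s_j=\Theta(U^2)$ for $j<k$.

If $k\le0$, then $\Xi=1/(Lh)$, so each of the two errors in (4) satisfies the bound by itself. Let $k\ge1$, so that $h=1$. For a probe with gap $g$, put $u=\dot g/g$ and $u'=\ddot g/g$. Then
$$\mathcal E=\ell^3(u^3-2uu')+\ell^4u'(u^2-u')+O(\alpha),$$
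and $u,u',1/g\lesssim\nu_j$. By (7) and Lemma 4, passing from $j$ to $j+1$ changes $g$ by $O(1)$, and changes $\dot g$ and $\ddot g$ by $\tilde O(1/L)$. So $u$ and $u'$ change by $\tilde O(\nu_j/L)$. This proves (4).

Finally, average (15) with multiplicities. The quartic terms cancel because $M$ is skew. The press and the clock contribute $\tilde O(1/(T^2h))$ to $\mathcal T$. Each rail index or unit $j$ contributes $\tilde O(U^4\nu_j^2/(hn))$, and $h\sum\nu_j^2\lesssim R/N$. Since $n\ge W^4R$,
$$Th^2\mathcal T\lesssim h/T+U^4W^2R/n\lesssim U^4/W^2.$$
This proves (5). □

We call the steps taken from $k$-regular iterates *round $k$*.

**Lemma 6** *Let $-J\le k\le N/4-1$. Every step of round $k$ is of one of the following two kinds.*

(1) *A short step has $\lambda=O(W^{-2/3})$ and leads to a $k$-regular iterate with $y_k\ge-o(1)$.*

(2) *A long step has $3\gamma/4-o(1)\le\lambda^3\le\gamma+o(1)$. It leads to a $(k+1)$-regular iterate with*
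$$y_{k+1}=(1-\lambda+o(1))U\qquad\text{and, if }k>-J,\qquad \sqrt{w_k}=(1+o(1))\frac{\lambda^2U^2}{8\sqrt{1-\gamma}}.$$

*If $y_k\ge1$, then the step is short and $\lambda=O(\sqrt{h/T})$.*

*Proof* We use induction on the steps, beginning at the starting point. A short step of round $k$ decreases $y_k$ by $(1+o(1))\lambda U$, and $y_k$ stays in $[-1,2U]$. Hence the short steps of any one round have $\sum\lambda\le3$ and $\sum\lambda^3=o(1)$. Over all steps so far, $\sum\alpha=O(W^{-2})$.

*The accumulated errors.* Fix $j$. By (6) and $J\lesssim L$, the sum over all rounds of the largest value of $(h\nu_j)^2$ in the round is
$$O(J/L^2)+O\Big(\sum_{i\in\mathbb Z}(L+|i|)^{-2}\Big)\lesssim1/L .$$
Apply Lemma 5(3) and 5(4) to the previous steps, and to the present arc up to any $\lambda\le1$. At every such point of the arc we obtain the following.

- Rail and probe weights are $1+\tilde O(1/L)$, and resistor weights are $1+\tilde O(1/(LW))$.
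- We have $\omega_{j+1}-\omega_j\lesssim L^{-2}$ for $j\ge k$.
- The press and clock weights are $\sigma+(1-\sigma)\phi+\tilde O(W^{-4})$. Here we use $\mu=1+O(W^{-2})$ in (15).
- The weight of each trigger $j<k$ is $1+o(1)$ times its value at the end of round $j$.

Thus (R2) and (R3) hold along the arc. So does (R4) for $j<k$, because $(3\gamma/4)^{2/3}/8>\gamma/10$.

Now consider a trigger $j>k$. For $i<j$, the ratio $(t_j-t_i)/h_i$ equals $j-i$ if $i\ge0$, and is $\Omega(\min(j-i,L))$ if $i<0$. By Lemma 5(2), the rounds in which this trigger was far changed its weight by $\tilde O(L^{-1/3})$ in total. In a round $i<j$ in which it is near, Lemmas 3(5) and 5(1) give
$$-(1+o(1))\frac{\lambda^3}{(j-i)^3}\le\mathcal E\le0 .$$
Since $\sum_{i\ge2}i^{-3}<0.21$, the present iterate satisfies
$$1-\gamma/4\le w_j\le1+o(1)\qquad(j>k).\tag{17}$$
The upper bound uses only $\sum\lambda^3\le2$ per round, so its error term does not grow in the induction. For $j\ge k+2$, (17) remains true along the arc while $\lambda^3\le\gamma+o(1)$.

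In this range only triggers $k$ and $k+1$ can reach the boundary of the neighborhood. By Lemma 5(5), for $\lambda\le1$ the function $\mu(\ell)$ is decreasing and satisfies $\mu(\ell)\ge(1-\alpha)\mu\ge(1-\alpha)\phi\mu_0$. We show below that $\alpha_1$ lies in this range, so the algorithm takes the step $\alpha_1$. Forces and gaps stay positive because their products do. Condition (R1) holds after the step, for both $k$ and $k+1$, by Lemmas 3(4) and 4(2).

*Trigger $k$.* Let $k>-J$ and put $Z=u_k\ell$. By (R5), $hu_k\ge1/3$, so $\lambda\le3Z$. Lemma 5 gives
$$w_k(\ell)-(1-\gamma)\mu(\ell)=w_kZ\,\Pi(Z),\qquad \Pi(Z)=A_0-A_2Z^2+A_3Z^3,$$
where
$$A_0=\frac{\sigma\gamma}{(1-\gamma)T\phi u_k}=O(h/T),\qquad A_2=\beta_k+o(1),\qquad A_3=\frac{1-\beta_k^2}{4}+o(1).$$

If $A_2\ge3A_0^{1/3}$, then $\Pi(A_0^{1/3})<0$. If $A_2<3A_0^{1/3}$, then $-1\le y_k\le o(1)$, so $A_3=\Omega(1)$. In this case $\Pi(Z)$ can be negative at a positive $Z$ only if $Z<A_2/A_3$. If $y_k\ge1$, then $A_2\ge1/4$, and already $\Pi(3\sqrt{A_0})<0$.

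Suppose first that $\Pi$ is negative somewhere on $(0,\infty)$. Then $A_2>0$, and trigger $k$ stops the step at a root $Z=O(A_0^{1/3})=O(W^{-2/3})$. Trigger $k+1$ cannot stop it earlier, by (17). The new iterate again has $w_k=(1-\gamma)\mu$. The step decreases $y_k$ by $(1+o(1))ZD_k=o(D_k)$. Since $A_2>0$ implies $\beta_k\ge-o(1)$, the new value of $y_k$ is at least $-o(1)$. So the step is short, and the last assertion of the lemma holds.

*Trigger $k+1$.* Otherwise $\Pi\ge0$ on $(0,\infty)$, or $k=-J$. Then trigger $k$ does not restrict the step. We have $y_k\le o(1)$, and $y_k\ge-o(1)$ by the induction hypothesis. By Lemmas 3(5) and 5(1), $y_{k+1}=(1+o(1))U$ and
$$w_{k+1}(\ell)=w_{k+1}(1-\lambda^3)+o(1).$$
The step therefore ends with trigger $k+1$ on the boundary, at
$$\lambda^3=1-\frac{1-\gamma}{w_{k+1}}+o(1).$$
By (17), $\lambda$ lies in the stated range. Lemma 5(1) gives the new value of $y_{k+1}$.

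If $k>-J$, then $\beta_k=o(1)$ and $Z=(1+o(1))\lambda U/(2\sqrt{1-\gamma})\to\infty$. The new weight of trigger $k$ is $(1+o(1))(1-\gamma)Z^4/4$, as claimed. Thus the new iterate is $(k+1)$-regular, and the step is long. □

We can now state the main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Fix $\sigma,\gamma\in(0,1)$, and let $V$ be any Euclidean Jordan algebra whose rank $r$ is even and sufficiently large in terms of $\sigma$ and $\gamma$. Then there is a problem over its cone of squares that satisfies (A) with $\rho_0=\Phi=1$, and on which the first*
$$\frac{r^{3/2}}{(\log r)^C}$$
*iterates of the algorithm of Sect. 3.1 all have $\mu>\mu_0/2$ and $\phi>1/2$. This holds for each of the NT, XS and SX scalings.*

*Proof* For $m_{\rm cl}=m_{\rm p}$ the total multiplicity is $n(N)=(2+o(1))\Lambda^3L^{577}N$. Since $n(N+1)/n(N)\to1$, we can choose $N$ and $m_{\rm cl}\in[m_{\rm p},2m_{\rm p}]$ so that $2n=r$. Then $N\ge r/(\log r)^{O(1)}$ with an absolute exponent. By Lemma 2, problem (2) satisfies (A), and Lemma 1 describes its iterates.

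By Lemma 6, the iterates remain regular through round $\lfloor N/4\rfloor-1$. Regular iterates have $\mu,\phi=1+O(W^{-2})$, while $\mu_0=1$. If one of these rounds never ends, the claim holds.

Otherwise consider a round $k\ge1$, in which $h=1$. It begins with $y_k\ge(1-\gamma^{1/3}-o(1))U$ and cannot end while $y_k\ge1$. Until then, each step decreases $y_k$ by only $O(U/\sqrt T)$. So the round contains $\Omega(\sqrt T)$ steps. Summing over these rounds gives $\Omega(N\sqrt T)\ge N^{3/2}$ steps, which proves the theorem. □

Combining this with the upper bound quoted in Sect. 3.1 determines the exponent for the NT method.

**Corollary 1** *Fix $\sigma,\gamma\in(0,1)$ and $\Phi\ge1$, and let $1/r\le\epsilon\le1/2$. On every symmetric cone of sufficiently large even rank $r$, the worst-case number of iterations of the NT method under (A) lies between $r^{3/2}/(\log r)^C$ and $O(r^{3/2}\log r)$.*

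*Remark 1* From a feasible starting point in the neighborhood, the same algorithm with the NT scaling halves the gap in $O(r^{3/4})$ iterations (Zhang and Zhang 2011, Theorem 3). Theorem 1 therefore separates its feasible and infeasible worst cases by a factor of at least $r^{3/4-o(1)}$. At fixed accuracy, its infeasible worst case also exceeds the $O(r\log\epsilon^{-1})$ bounds cited in Sect. 1 by a factor of $r^{1/2-o(1)}$.

## 5 Conclusions

The exponent $3/2$ in the complexity of the infeasible second order corrector algorithm with the NT scaling is exact. This holds already for LP, and under all the hypotheses of the upper bound.

The result has limits. The proof uses a fixed centering parameter and the largest admissible step, and it does not cover shorter step rules. The constant $C$ is very large, so the example says nothing about problems of practical size. We have not shown that the factor $\log\epsilon^{-1}$ must multiply $r^{3/2}$ as $\epsilon\to0$. For the XS and SX methods on nonpolyhedral cones, the exponent lies between $3/2$ and $2$, and we do not determine it.
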